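\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\dotpr}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\av}{av}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}

\begin{document}

\title{Sharp convergence conditions for a constant gain observer \\ on matrix Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The observer of Shanbhag and Chang estimates the state and the constant velocity bias of a system on a matrix Lie group.
It is known to converge globally and exponentially when the velocity, the state and the inverse of the state are bounded.
For the same observer, with noise free measurements, we replace these three bounds by a bound on a single time average.
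Under a velocity bound and a bound on the inverse of the state, we give an explicit rate which is optimal in the worst case up to an absolute factor.
For bounded and uniformly continuous velocities, we give a necessary and sufficient condition for uniform exponential stability, valid for any measurement matrix and without bounds on the state.
Persistent excitation is not sufficient in this setting.
For invertible measurement matrices, we identify the groups on which the velocity bound alone can be deleted from the known theorem, and those on which the state bounds alone can be deleted.
Among real algebraic groups, the former are exactly those with no circle subgroup.

\textbf{Keywords:} Continuous time observer, Lie groups, velocity bias, unbounded regressor
\end{abstract}

\section{Introduction}\label{sec_intro}
A controller which relies on a biased velocity sensor needs an online estimate of the bias along with the state.
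Constant gain observers supply these estimates at a low computational cost.
Their guarantees usually restrict the motion of the system, so it is useful to know which of the restrictions are really needed.

The authors in \cite{KhosrTML2015} estimate the state and the bias with an observer evolving on the Lie group, and obtain local exponential stability.
Continuous observers with global convergence have been obtained by working in a Euclidean space containing the group, as in \cite{MartiS2017} for attitude estimation with bounded angular velocity.
The author in \cite{Chang2021} treats general matrix Lie groups in this way, with a gain which must exceed the sum of known bounds on the velocity and the bias.
The authors in \cite{ShanbC2024} remove the gain condition, and their theorem is the one we improve.
Both \cite{Chang2021} and \cite{ShanbC2024} need an invertible measurement matrix and bounds on the velocity $\xi$, the state $g$ and its inverse.
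For the rigid body, the bounds on position and linear velocity are relaxed in \cite{ShanbC2022}.
More recently, the authors in \cite{LiuS2025} use an embedding together with a Kalman type observer.
With biases, their result is semi-global and assumes a trajectory in a compact set.

The error system of \cite{ShanbC2024} also appears in adaptive control, the measured state being the regressor.
For bounded regressors, its uniform stability is characterized in \cite{MorgaN1977}, see also \cite{Ander1977}, and explicit rates are given in \cite{Loria2004}.
For the related first order gradient systems, worst case rates are studied in \cite{ChitoMP2020}, and convergence without persistent excitation in \cite{BarabO2017}.
On a noncompact group, the regressor and its condition number can both be unbounded, and we show that the usual excitation test can then give the wrong answer.

We leave the observer of \cite{ShanbC2024} unchanged and prove the following for all positive gains.
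\begin{enumerate}
\item With an invertible measurement matrix, global exponential convergence holds as soon as
\begin{align}\label{eq_intro}
\limsup_{t \to \infty} \frac1t \int_0^t (1 + \|\xi\|^2) \, \|g^{-1}\|^2 \, d\tau < \infty .
\end{align}
None of $\xi$, $g$, $g^{-1}$ has to be bounded.
When $\xi$ and $g^{-1}$ are bounded, we obtain a rate which is optimal in the worst case up to an absolute factor (Theorem \ref{theo_rate}).
\item If the velocity is bounded and uniformly continuous, in an integral sense, then uniform exponential stability is equivalent to an observability condition on the Lie algebra which does not involve the gains.
The state and the measurement matrix are unrestricted (Theorem \ref{theo_iff}).
\item With an invertible measurement matrix and bounded $g$, $g^{-1}$, the groups fall into two classes.
On the first, convergence is exponential for every velocity.
On the second, a nondecreasing bound $\|\xi(t)\| \le M(t)$ guarantees convergence exactly when $\int^\infty M^{-2} dt = \infty$, and exponential convergence exactly when $M$ is bounded (Theorem \ref{theo_vel}).
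We also find the groups on which a velocity bound alone suffices (Theorem \ref{theo_state}).
\end{enumerate}
The first two results rest on one observation: since the Lie algebra is closed under the bracket, the derivative of the pseudo-inverse of the regressor can be estimated without the norm of the regressor.

\section{Preliminaries}\label{sec_prelim}
Matrices carry the inner product $\dotpr{X}{Y} = \tr(X^T Y)$ and its norm $\|\cdot\|$.
For linear maps between spaces of matrices, $\|\cdot\|$ is the operator norm and $*$ is the adjoint.
A bar marks an estimate, $\sigma_{\min}$ and $\sigma_{\max}$ are the extreme singular values, and $\conv$ is the convex hull.
The letter $c$ stands for a positive constant which may change from line to line.

Let $G$ be a closed subgroup of $\mathrm{GL}(n,\R)$ with identity component $G_0$ and Lie algebra $\g \ne 0$, and let $\pi_\g$ be the orthogonal projection onto $\g$.
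The system and its measurements are
\begin{align}\label{sys_main}
\dot g = g \xi, \qquad A = F g, \qquad \xi_m = \xi + b .
\end{align}
Here $g(t) \in G$, the velocity $\xi : [0,\infty) \to \g$ is locally square integrable, $b \in \g$ is an unknown constant, and $F \in \R^{l \times n}$ is constant.
The signals $A$ and $\xi_m$ are measured without noise.
Differential equations hold almost everywhere.

The following assumptions are in force only where they are named.
The first two, together with invertibility of $F$, are the hypotheses of \cite[Theorem 1]{ShanbC2024}.
\begin{assum}\label{assum_vel}
$\sup_{t \ge 0} \|\xi(t)\| < \infty$.
\end{assum}
\begin{assum}\label{assum_traj}
For some $L_g, R_g > 0$, the singular values of $g(t)$ lie in $[L_g, R_g]$ for all $t \ge 0$.
\end{assum}
\begin{assum}\label{assum_ms}
$\sup_{t \ge 0} \int_t^{t+1} \|\xi\|^2 d\tau < \infty$.
\end{assum}
\begin{assum}\label{assum_uc}
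$\sup_{t \ge 0} \int_t^{t+1} \|\xi(\tau + h) - \xi(\tau)\| \, d\tau \to 0$ as $h \downarrow 0$.
\end{assum}
Assumption \ref{assum_ms} is weaker than Assumption \ref{assum_vel}, and Assumption \ref{assum_uc} is weaker than uniform continuity.

Define the regressor $B(t) : \g \to \R^{l \times n}$ by $B(t) x = A(t) x$, so that $B^* X = \pi_\g(A^T X)$.
Set
\begin{align*}
s(t) = \min_{x \in \g, \, \|x\| = 1} \|A(t) x\|, \qquad Q = (I + B^* B)^{-1}, \qquad K = Q B^* .
\end{align*}
Then $0 < Q \le I$ and $KB = I - Q$.
We call $F$ \emph{injective on $\g$} if $Fx \ne 0$ for all nonzero $x \in \g$.
In that case $s(t) > 0$, because $Fgx = F(g x g^{-1}) g$.
If $F$ is invertible, then $s \ge \sigma_{\min}(F) \sigma_{\min}(g)$.

Define also $C x = \xi x - x \xi$ on $\g$, $D X = X \xi$ on $\R^{l \times n}$, and $\Lambda = \diag(-C, D)$.
These satisfy $\|C\| \le 2\|\xi\|$, $\|D\| \le \|\xi\|$ and $\|\Lambda\| \le 2\|\xi\|$.

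\begin{lem}\label{lem_der}
(a) If $F$ is injective on $\g$, then $N = (B^*B)^{-1} B^*$ satisfies $\|N\| = 1/s$ and $\|\dot N\| \le 4 \|\xi\| / s$.

(b) For any $F$, the orthogonal projection $\Pi$ onto the graph of $B$ satisfies
\begin{align}\label{eq_Pi}
\Pi = \begin{bmatrix} Q & K \\ K^* & BK \end{bmatrix}, \qquad
\dot \Pi = (I - \Pi) \Lambda \Pi + \Pi \Lambda^* (I - \Pi) .
\end{align}
In particular, $\|K\|, \|BK\| \le 1$ and $\|\dot Q\|, \|\dot K\| \le \|\dot \Pi\| \le 2 \|\xi\|$.
\end{lem}

\begin{proof}
For $x \in \g$ we have $\dot B x = A \xi x = A(\xi x - x \xi) + (Ax) \xi$, that is, $\dot B = BC + DB$.

(a) Let $P = BN$ be the orthogonal projection onto the range of $B$.
Differentiating $B^* B N = B^*$ gives
\begin{align*}
B^* B \dot N = C^* B^* + B^* D^* - \big( C^* B^* B + B^* B C + B^* (D + D^*) B \big) N .
\end{align*}
The two terms containing $C^*$ cancel, and hence $\dot N = - CN - NDP + N D^* (I - P)$.
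Since $N N^* = (B^* B)^{-1}$, we have $\|N\| = 1/s$, and the bound follows.

(b) The graph is the range of $H x = (x, Bx)$, so $\Pi = H Q H^*$, which is the stated block form.
Moreover, $\dot H = HC + \Lambda H$.
Differentiating $\Pi H = H$ gives $\dot \Pi H = (I - \Pi) \Lambda H$, and so $\dot \Pi \Pi = (I - \Pi) \Lambda \Pi$.
Adding the adjoint and using $\dot \Pi = \dot \Pi \Pi + \Pi \dot \Pi$ proves \eqref{eq_Pi}.
With respect to the graph and its orthogonal complement, $\dot \Pi$ has only off-diagonal blocks, so $\|\dot \Pi\| \le \|\Lambda\|$.
\end{proof}

\section{Convergence of the Observer}\label{sec_observer}
The observer of \cite{ShanbC2024} is
\begin{align}\label{sys_est}
\dot{\bar A} = A \xi_m + k_1 (A - \bar A) - A \bar b, \qquad
\dot{\bar b} = - k_2 \pi_\g (A^T (A - \bar A)),
\end{align}
with state $(\bar A, \bar b) \in \R^{l \times n} \times \g$ and constant gains $k_1, k_2 > 0$.
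When $F$ is invertible, $F^{-1} \bar A$ estimates $g$.
The errors $E_A = A - \bar A$ and $E_b = b - \bar b$ obey
\begin{align}\label{sys_err}
\dot E_A = - k_1 E_A - B E_b, \qquad \dot E_b = k_2 B^* E_A .
\end{align}
As in \cite{ShanbC2024}, the function $V = k_2 \|E_A\|^2 + \|E_b\|^2$ satisfies
\begin{align}\label{eq_V}
\dot V = - 2 k_1 k_2 \|E_A\|^2 .
\end{align}
We measure $E = (E_A, E_b)$ by $|E| = \sqrt V$.
In this norm, the transition operator of \eqref{sys_err} has $\|\Phi(t,t_0)\| \le 1$ for $t \ge t_0$.
Hence, if $\tilde E$ satisfies \eqref{sys_err} up to an additive residual $r$, then
\begin{align}\label{eq_res}
|\tilde E(t) - \Phi(t,t_0) \tilde E(t_0)| \le \int_{t_0}^t |r| \, d\tau .
\end{align}

We call the observer \emph{convergent} if all solutions of \eqref{sys_err} tend to zero, and \emph{exponentially convergent} if $\|\Phi(t,0)\| \le c e^{-\lambda t}$ for some $c, \lambda > 0$.
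It is \emph{uniformly exponentially stable} if $\|\Phi(t,t_0)\| \le c e^{-\lambda (t - t_0)}$ for all $t \ge t_0 \ge 0$.
The last property is equivalent to $\sup_t \|\Phi(t+T,t)\| < 1$ for some $T$.
All three notions are global in the initial estimate and in $b$.

\subsection{Convergence rate}

\begin{thm}\label{theo_rate}
Let $F$ be injective on $\g$, let $T_1 = 2/k_1$, and define
\begin{align*}
\beta(t) = \frac{1}{T_1} \int_t^{t + T_1} \frac{(k_1 + 4 \|\xi\|)^2}{k_2 s^2} \, d\tau .
\end{align*}
Along every trajectory of \eqref{sys_main} and for every $t \ge 0$,
\begin{align}\label{eq_window}
V(t + T_1) \le \Big( 1 - \frac{1}{4 (1 + \beta(t))} \Big) V(t) .
\end{align}
Moreover, the following hold.
\begin{enumerate}
\item[(a)] If $\sum_{j \ge 0} (1 + \beta(j T_1))^{-1} = \infty$, the observer is convergent.
\item[(b)] If $\limsup_{t \to \infty} \frac1t \int_0^t (1 + \|\xi\|^2) s^{-2} d\tau < \infty$, it is exponentially convergent.
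This is the case if $F$ is invertible and \eqref{eq_intro} holds.
\item[(c)] If $\beta(t) \le \beta_0$ for all $t$, then
\begin{align*}
\|\Phi(t,t_0)\| \le e^{1/8} \exp \Big( - \frac{k_1 (t - t_0)}{16 (1 + \beta_0)} \Big), \qquad t \ge t_0 \ge 0 .
\end{align*}
If $\|\xi\| \le M$ and $s \ge s_0 > 0$, one can take $\beta_0 = (k_1 + 4M)^2 / (k_2 s_0^2)$.
\item[(d)] For all $k_1, k_2, s_0 > 0$ and $M \ge 0$, there is a system \eqref{sys_main} with $\|\xi\| \equiv M$ and $s \equiv s_0$ which has a nonzero error solution with $|E(t)| = e^{-\lambda t} |E(0)|$ and $\lambda \le 132 k_1 / (1 + \beta_0)$, for this value of $\beta_0$.
\end{enumerate}
\end{thm}

\begin{proof}
Differentiating along \eqref{sys_err} and using $NB = I$, we get
\begin{align*}
\frac{d}{dt} \dotpr{E_b}{N E_A} = k_2 \dotpr{E_A}{BN E_A} + \dotpr{E_b}{(\dot N - k_1 N) E_A} - \|E_b\|^2 .
\end{align*}
Since $BN$ is an orthogonal projection, Lemma \ref{lem_der}(a) gives
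\begin{align}\label{eq_cross}
V \le 2 k_2 \|E_A\|^2 + \frac{k_1 + 4 \|\xi\|}{s} \|E_b\| \|E_A\| - \frac{d}{dt} \dotpr{E_b}{N E_A} .
\end{align}
By linearity we may take $V(t) = 1$.
Write $V(t + T_1) = 1 - \delta$.
On $[t, t + T_1]$ we then have $\|E_b\| \le 1$ and $V \ge 1 - \delta$, and $k_2 \int \|E_A\|^2 = \delta / (2 k_1)$ by \eqref{eq_V}.
Let $\phi$ be the tent function of height one on this interval, so that $|\dot \phi| = k_1$ and $\int \phi = 1/k_1$.
Multiply \eqref{eq_cross} by $\phi$ and integrate.
After an integration by parts, the last term contributes at most $\int k_1 \|E_A\| / s$.
By the Cauchy--Schwarz inequality,
\begin{align*}
\frac{1 - \delta}{k_1} \le \frac{\delta}{k_1} + 2 \int_t^{t + T_1} \frac{k_1 + 4 \|\xi\|}{s} \|E_A\| \, d\tau
\le \frac{\delta}{k_1} + 2 \sqrt{\frac{2 \beta(t)}{k_1}} \sqrt{\frac{\delta}{2 k_1}} .
\end{align*}
Hence $1 \le 2 \delta + 2 \sqrt{\beta(t) \delta} \le 2 \delta + \frac12 + 2 \beta(t) \delta$, which is \eqref{eq_window}.

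Iterating \eqref{eq_window}, we obtain
\begin{align*}
V(t_0 + i T_1) \le V(t_0) \exp \Big( - \frac14 \sum_{j = 0}^{i-1} \frac{1}{1 + \beta(t_0 + j T_1)} \Big) .
\end{align*}
As $V$ is nonincreasing, this proves (a).
Taking $i = \lfloor (t - t_0)/T_1 \rfloor$ proves (c).
In case (b), the averages $\frac1i \sum_{j < i} \beta(j T_1)$ are bounded by some $\beta_1$.
By Jensen's inequality, the sum with $t_0 = 0$ is at least $i / (1 + \beta_1)$, which proves (b).

For (d), let $G$ be the nonzero complex numbers, written as real $2 \times 2$ matrices.
Take $F = s_0 I$ and $g = e^{\mathrm{i} \omega t}$ with $\omega = M / \sqrt2$.
Put $a = k_2 s_0^2$, and let $\nu$ be a root of least modulus of $\nu^2 + (k_1 + \mathrm{i} \omega) \nu + a = 0$.
Then $E_b = e^{\nu t}$, $E_A = \nu e^{(\nu + \mathrm{i} \omega) t} / (k_2 s_0)$ solves \eqref{sys_err}, and by \eqref{eq_V} its decay rate is $\lambda = k_1 / (1 + a / |\nu|^2)$.
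The other root has modulus at least $|k_1 + \mathrm{i} \omega| / 2$, and the product of the roots is $a$.
Since $(k_1 + 4M)^2 \le 33 (k_1^2 + \omega^2)$, we get $a / |\nu|^2 \ge (k_1^2 + \omega^2) / (4a) \ge \beta_0 / 132$.
\end{proof}

Part (c) contains \cite[Theorem 1]{ShanbC2024} and shows that the bound $R_g$ there is superfluous on every group.
The proof in \cite{Chang2021} also uses a cross term, namely $\dotpr{E_A}{A E_b}$, whose derivative is estimated through an upper bound on $g$.
The cross terms with $N$ above and $K$ below are modelled on the hypocoercivity method of \cite{DolbeMS2015}.
Lemma \ref{lem_der} is what allows their use with an unbounded time varying regressor.

\subsection{A necessary and sufficient condition}
We now allow any $F$, so that $s$ may decay or vanish identically.
Consider the following condition: there exist $T, \mu > 0$ such that
\begin{align}\label{eq_cond}
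\int_t^{t+T} \|(I - Q) y\|^2 d\tau \ge \mu \|y(t)\|^2 \quad \text{for all $t \ge 0$ and all solutions of } \dot y = \dot Q y \text{ in } \g .
\end{align}
This is uniform observability of a linear system of dimension $\dim \g$ which does not contain the gains.
Its state equation is an analogue of the adiabatic transport of \cite{Kato1950}, with $Q$ in place of a projection.

\begin{thm}\label{theo_iff}
Let $F$ be arbitrary, and suppose that Assumption \ref{assum_ms} holds.
\begin{enumerate}
\item[(a)] If \eqref{eq_cond} holds, the observer is uniformly exponentially stable for all $k_1, k_2 > 0$.
\item[(b)] If Assumption \ref{assum_uc} also holds and the observer is uniformly exponentially stable for one pair $k_1, k_2 > 0$, then \eqref{eq_cond} holds.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Fix $t$, and let $J = [t, t + T + 2]$ and $J_0 = [t + 1, t + T + 1]$.
Take a solution with $V(t) = 1$ and put $\eta = \|E_A\|_{L^2(J)}$, so that $\eta^2 \le 1/(2 k_1 k_2)$.
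The constants below do not depend on $t$ or on the solution.
Split $E_b = z + w$ with $z = Q E_b$ and $w = (I - Q) E_b$.
Along \eqref{sys_err},
\begin{align*}
\frac{d}{dt} \dotpr{E_b}{K E_A} = k_2 \dotpr{E_A}{BK E_A} + \dotpr{E_b}{(\dot K - k_1 K) E_A} - \dotpr{E_b}{(I - Q) E_b} .
\end{align*}
Integrate this against the trapezoidal function which equals one on $J_0$ and vanishes at the ends of $J$.
Since $\|w\|^2 \le \dotpr{E_b}{(I - Q) E_b}$, Lemma \ref{lem_der}(b) and Assumption \ref{assum_ms} give
\begin{align}\label{eq_w}
\int_{J_0} \|w\|^2 \le k_2 \eta^2 + \int_J (1 + k_1 + 2 \|\xi\|) \|E_A\| \le c \eta .
\end{align}
Next, $\dot z = \dot Q z + (\dot Q w + k_2 K E_A)$, and by \eqref{eq_w} the bracket has norm at most $c \sqrt \eta$ in $L^1(J_0)$.
Let $y$ solve $\dot y = \dot Q y$ with $y(t+1) = z(t+1)$.
Gronwall's inequality gives $\sup_{J_0} \|z - y\| \le c \sqrt \eta$.
As $(I - Q) z = Q w$, it follows that $\|(I - Q) y\|_{L^2(J_0)} \le c \sqrt \eta$.
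By \eqref{eq_cond}, $\|y(t+1)\| \le c \sqrt \eta$, and by Gronwall's inequality $\sup_{J_0} \|y\| \le c \sqrt \eta$.
Thus $\int_{J_0} \|E_b\|^2 \le c \eta$, and so $T \, V(t + T + 2) \le \int_{J_0} V \le c \eta$.
From \eqref{eq_V},
\begin{align*}
1 = V(t + T + 2) + 2 k_1 k_2 \eta^2 \le c \eta .
\end{align*}
Therefore $\eta \ge 1/c$ and $V(t + T + 2) \le 1 - 2 k_1 k_2 / c^2$, which proves (a).

(b) We pass to a limit of time shifts, in the spirit of \cite{Artst1978}.
The shifts of $B$ need not have a limit, so we use its graph.
Choose $T$ with $\|\Phi(t + T, t)\| \le 1/2$ for all $t$, and suppose that \eqref{eq_cond} fails.
Let a subscript $j$ on $\xi, B, Q, K, \Pi$ denote the shift by a time $t_j$, restricted to $[0,T]$.
For suitable $t_j$, there are solutions of $\dot y_j = \dot Q_j y_j$ with $\|y_j(0)\| = 1$ and $(I - Q_j) y_j \to 0$ in $L^2$.

By Assumptions \ref{assum_ms} and \ref{assum_uc} and the Kolmogorov--Riesz compactness theorem, $\xi_j \to \xi_\infty$ in $L^1$ along a subsequence.
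The functions $\Pi_j$ and $y_j$ are uniformly bounded, with derivatives bounded in $L^2$.
Along a further subsequence, they converge uniformly to a family of orthogonal projections $\Pi_\infty$ and a function $y$.
By \eqref{eq_Pi}, $\Pi_j \to \Pi_\infty$ in $W^{1,1}$, and $\Pi_\infty$ solves the differential equation in \eqref{eq_Pi} with $\Lambda_\infty = \diag(-C_\infty, D_\infty)$ built from $\xi_\infty$.
Let $Q_\infty$ and $K_\infty$ be the upper blocks of $\Pi_\infty$.
Then $\dot y = \dot Q_\infty y$ and $Q_\infty y = y$.
Differentiating the second identity gives $Q_\infty \dot y = 0$.
Hence $\dotpr{y}{\dot y} = 0$ and $\|y\| \equiv 1$.
Also, $\Pi_\infty^2 = \Pi_\infty$ gives $K_\infty K_\infty^* = Q_\infty - Q_\infty^2$, so $K_\infty^*$ annihilates both $y$ and $\ker Q_\infty$.

Let $(X_j, x_j)$ solve \eqref{sys_err} with regressor $B_j$ and initial value $(0, y(0))$.
These solutions are uniformly bounded, and $\|x_j(T)\| \le 1/2$.
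We claim that
\begin{align}\label{eq_claim}
\int_0^T \dotpr{x_j}{v} \, d\tau \to 0 \quad \text{for every $v \in L^1([0,T]; \g)$ with $Q_\infty v = 0$.}
\end{align}
Suppose first that $v$ is absolutely continuous.
Since $x_j = Q_j x_j + K_j B_j x_j$ and $B_j x_j = - \dot X_j - k_1 X_j$,
\begin{align*}
\int_0^T \dotpr{x_j}{v} = \int_0^T \dotpr{x_j}{Q_j v} - \int_0^T \dotpr{\dot X_j + k_1 X_j}{K_j^* v} .
\end{align*}
Here $Q_j v \to 0$ uniformly and $K_j^* v \to 0$ in $W^{1,1}$, so an integration by parts gives \eqref{eq_claim}.

It remains to show that such $v$ are dense among those in \eqref{eq_claim}.
If $\dot u = - \Lambda_\infty^* u$, then \eqref{eq_Pi} gives
\begin{align*}
\frac{d}{d\tau} (\Pi_\infty u) = \big( (I - \Pi_\infty) \Lambda_\infty - \Pi_\infty \Lambda_\infty^* \big) \Pi_\infty u ,
\end{align*}
so $\Pi_\infty u$ vanishes either everywhere or nowhere.
Moreover, $Q_\infty v = 0$ is equivalent to $\Pi_\infty (v, 0) = 0$.
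Hence $\ker Q_\infty(\tau) = Z(\tau) \ker Q_\infty(0)$, where $\dot Z = C_\infty^* Z$ and $Z(0) = I$.
Approximating $Z^{-1} v$ in $L^1$ by smooth functions with values in $\ker Q_\infty(0)$ proves the density, and thus \eqref{eq_claim}.

Finally,
\begin{align*}
\dotpr{x_j}{Q_j y} \Big|_0^T = k_2 \int_0^T \dotpr{X_j}{K_j^* y} + \int_0^T \Big\langle x_j, \frac{d}{d\tau} (Q_j y) \Big\rangle .
\end{align*}
We have $K_j^* y \to 0$ uniformly and $\frac{d}{d\tau}(Q_j y) \to \dot y$ in $L^1$.
By \eqref{eq_claim} with $v = \dot y$, the right side tends to zero.
On the left, the value at $0$ tends to $1$ and the value at $T$ is at most $1/2$.
This is a contradiction.
\end{proof}

If $B$ is bounded and Assumption \ref{assum_ms} holds, then \eqref{eq_cond} reduces to persistent excitation, that is, to the existence of $T, \mu > 0$ with
\begin{align}\label{eq_pe}
\int_t^{t+T} B^* B \, d\tau \ge \mu I \quad \text{for all } t \ge 0 .
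\end{align}
Indeed, $Q^{-1}$ is then bounded, and for bounded $x$ the vectors $Bx$ and $(I - Q) x$ tend to zero together.
Fix $T$.
If \eqref{eq_pe} fails along unit vectors $x_j$ and intervals $[t_j, t_j + T]$, then $w_j = (I - Q) x_j \to 0$ there, uniformly by equicontinuity.
The solution of $\dot y_j = \dot Q y_j$ with $y_j(t_j) = x_j$ obeys $\frac{d}{dt}(y_j - Q x_j) = \dot Q (y_j - Q x_j - w_j)$, so $y_j - x_j \to 0$ and \eqref{eq_cond} fails.
Conversely, if \eqref{eq_cond} fails along solutions with $\|y_j(t_j)\| = 1$, then $w_j = (I - Q) y_j \to 0$ uniformly.
Integrating $\dot y_j = - Q^{-1} \dot w_j$ by parts gives $y_j - y_j(t_j) \to 0$, so \eqref{eq_pe} fails.
Section \ref{sec_ex} shows that the two conditions differ for unbounded $B$.

\subsection{Groups on which a bound can be deleted}
Call $G$ \emph{balanced} if $hx = 0$ for some $h \in \conv G_0$ and some nonzero $x \in \g$.

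\begin{prop}\label{prop_bal}
A group which contains a circle subgroup is balanced.
If all elements of $\g$ have only real eigenvalues, then $G$ is not balanced.
A real algebraic group is balanced if and only if it contains a circle subgroup.
\end{prop}

\begin{proof}
A circle subgroup has a generator $x \ne 0$ with $e^x = I$, and $\big( \int_0^1 e^{\theta x} d\theta \big) x = e^x - I = 0$.

If all eigenvalues are real, the invariant form $\tr(xy)$ is positive semidefinite on $\g$.
On the quotient of $\g$ by the kernel of this form, each $\mathrm{ad}_x$ is skew and has real eigenvalues, so it is zero.
Thus $\tr([x,y] z) = 0$ for all $x, y, z \in \g$, and $\g$ is solvable by Cartan's criterion.
By Lie's theorem, a solvable algebra of matrices with real eigenvalues is triangular in some real basis \cite[Chapter I]{Knapp2002}.
In this basis, the elements of $G_0$, and hence those of $\conv G_0$, are triangular with positive diagonal.
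They are therefore invertible.

Lastly, let $G$ be algebraic and let $x \in \g$ have an eigenvalue with imaginary part $\omega \ne 0$.
Choose $t$ with $t \omega / \pi$ irrational.
A real algebraic group contains the elliptic, hyperbolic and unipotent Jordan factors of each of its elements \cite[Section 4.3]{Morri2005}.
The elliptic factor of $e^{tx}$ has infinite order.
The closure of the group it generates is an infinite compact abelian Lie group, which contains a circle.
\end{proof}

\begin{thm}\label{theo_vel}
Let $F$ be invertible and $k_1, k_2 > 0$.
\begin{enumerate}
\item[(a)] If $G$ is not balanced, the observer is uniformly exponentially stable under Assumption \ref{assum_traj} alone.
The constants depend only on $G, F, k_1, k_2, L_g, R_g$.
\item[(b)] If $G$ is balanced, there are a closed curve in $G$ and $c > 0$ with the following property.
For every sufficiently large constant $M$, some trajectory on this curve with $\|\xi\| \le M$ has $\|\Phi(t,0)\| \ge e^{-ct/M^2}$ for arbitrarily large $t$.
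Thus the order $M^{-2}$ in Theorem \ref{theo_rate}(c) is attained.
\item[(c)] Let $G$ be balanced, and let $M : [0,\infty) \to [1,\infty)$ be nondecreasing and $C^1$.
Consider all trajectories which satisfy Assumption \ref{assum_traj} and $\|\xi(t)\| \le M(t)$.
The observer is convergent along all of them if and only if $\int_0^\infty M^{-2} dt = \infty$.
It is exponentially convergent along all of them if and only if $M$ is bounded.
\end{enumerate}
\end{thm}

\begin{proof}
(a) We show that the group forces an integral excitation of the kind used in \cite{MorgaN1977}.
The curve $g(0)^{-1} g(t)$ stays in the compact set $\mathcal K$ of elements of $G_0$ with singular values in $[L_g/R_g, R_g/L_g]$.
Since $\conv \mathcal K$ is compact and $G$ is not balanced, there is $\kappa > 0$ with $\|hx\| \ge \kappa \|x\|$ for all $h \in \conv \mathcal K$ and $x \in \g$.
Let $\phi$ be the tent function of height one on $J = [t, t+2]$, so that $\int \phi = 1$, and let $\eta = \|E_A\|_{L^2(J)}$.
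As $A$ is bounded, \eqref{sys_err} gives $\|E_b(\tau) - E_b(t)\| \le c \eta$ on $J$, and
\begin{align*}
\Big( \int_J \phi A \, d\tau \Big) E_b(t) = \int_J (\dot \phi - k_1 \phi) E_A \, d\tau + \int_J \phi A \, (E_b(t) - E_b(\tau)) \, d\tau .
\end{align*}
The left side has norm at least $\sigma_{\min}(F) L_g \kappa \|E_b(t)\|$, and the right side at most $c \eta$.
Hence $\sup_J \|E_b\| \le c \eta$.
By \eqref{eq_V}, $2 V(t+2) \le \int_J V \le c \, (V(t) - V(t+2))$, which proves (a).

For the remaining parts, we construct a closed curve along which some errors decay slowly.

\emph{The curve.}
This step is a version of the loop construction of convex integration \cite{Gromo1986}.
Let $\sum_i p_i h_i x_0 = 0$ with $p_i > 0$, $h_i \in G_0$ and $0 \ne x_0 \in \g$, and let $W$ be the span of $G_0 x_0$.
For each nonzero $v \in W$ there is $h \in G_0$ with $\dotpr{v}{h x_0} > 0$.
Otherwise, $\sum_i p_i \dotpr{v}{h h_i x_0} = 0$ would force $\dotpr{v}{h h_1 x_0} = 0$ for all $h \in G_0$, and so $v \perp W$.
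By compactness of the unit sphere of $W$, finitely many $h$ serve all $v$.
Let $\gamma_0$ be a smooth $1$-periodic curve in $G_0$ passing through them.
Then, on $W$,
\begin{align*}
f(v) = \int_0^1 e^{\dotpr{v}{\gamma_0 x_0}} \ge \int_0^1 \max \{ 0, \dotpr{v}{\gamma_0 x_0} \} \ge c \|v\| .
\end{align*}
So $f$ has a minimizer $v$, and there $\int_0^1 \rho \gamma_0 x_0 = 0$ with $\rho = e^{\dotpr{v}{\gamma_0 x_0}} > 0$.
Take a large multiple of a primitive of $\rho$ as a new parameter $\theta$.
We obtain a smooth periodic curve $\gamma(\theta)$ with $\|\gamma^{-1} \gamma'\| \le 1$ and $\av(\gamma) x_0 = 0$, where $\av$ is the mean over a period.

\emph{Slow errors.}
Let $\omega(t) \ge 1$ be nondecreasing and $C^1$.
Put $g(t) = \gamma(\theta(t))$ with $\theta(t) = \int_0^t \omega$, so that Assumption \ref{assum_traj} holds and $\|\xi\| \le \omega$.
We show by second order averaging that
\begin{align}\label{eq_slow}
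\|\Phi(t,t_0)\| \ge 1 - c_1 \Big( \frac{1}{\omega(t_0)} + \int_{t_0}^t \frac{d\tau}{\omega^2} \Big),
\end{align}
where $c_1 > 0$ is independent of $\omega$, $t_0$ and $t$.

Regard $B$ as a function of $\theta$, and put $B_0 = \av(B)$ and $\g_0 = \ker B_0$, which contains $x_0$.
All the linear maps introduced next have domain $\g_0$.
Let $U_0(\theta)$ be the periodic primitive of $-B(\theta)|_{\g_0}$ with zero mean.
Since $B_0^* B_0$ is invertible on $\g_0^\perp$, there is a constant map $Y : \g_0 \to \g_0^\perp$ such that, with $U = U_0 - B_0 Y / k_1$, the map
\begin{align*}
S = k_2 \av(B^* U) = k_2 \big( \av(B^* U_0) - B_0^* B_0 Y / k_1 \big)
\end{align*}
takes values in $\g_0$.
It is skew, because $\dotpr{z}{Sz} = - k_2 \av \dotpr{U' z}{U z} = 0$ for $z \in \g_0$.
The maps $k_1 U + BY$ and $k_2 B^* U - S$ have zero mean.
Hence there are periodic maps $U_2, Y_2$ with
\begin{align*}
U_2' = - k_1 U - BY, \qquad Y_2' = k_2 B^* U - S .
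\end{align*}
Let $\varepsilon = 1/\omega$, let $z(t) \in \g_0$ be a solution of $\dot z = \varepsilon S z$ with $\|z\| \equiv 1$, and set
\begin{align*}
\tilde E_A = \varepsilon U z + \varepsilon^2 U_2 z, \qquad \tilde E_b = z + \varepsilon Y z + \varepsilon^2 Y_2 z .
\end{align*}
Since $\dot \theta = 1/\varepsilon$,
\begin{align*}
\dot{\tilde E}_A + k_1 \tilde E_A + B \tilde E_b &= (U' + B) z + \varepsilon (U_2' + k_1 U + BY) z + O(\varepsilon^2 + |\dot \varepsilon|), \\
\dot{\tilde E}_b - k_2 B^* \tilde E_A &= \varepsilon (S + Y_2' - k_2 B^* U) z + O(\varepsilon^2 + |\dot \varepsilon|) .
\end{align*}
All the explicit terms on the right vanish.
Moreover, $|\tilde E| = 1 + O(\varepsilon)$ and $\int_{t_0}^t |\dot \varepsilon| \le \varepsilon(t_0)$.
Thus \eqref{eq_res} gives \eqref{eq_slow}.

(b) Take $\omega \equiv M$, so that \eqref{sys_err} is periodic, and let $d$ be its dimension.
For large $M$, some multiple $T$ of the period lies in $[M^2/(8 c_1 d), M^2/(4 c_1 d)]$, and \eqref{eq_slow} gives $\|\Phi(T,0)^d\| = \|\Phi(dT, 0)\| \ge 1/2$.
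Let $\varrho \le 1$ be the spectral radius of the contraction $\Phi(T,0)$.
By the Cayley--Hamilton theorem, $\|\Phi(T,0)^d\| \le \sum_{i=1}^d \binom di \varrho^i \le 2^d \varrho$.
Hence $\|\Phi(jT,0)\| \ge \varrho^j \ge 2^{-(d+1)j} \ge e^{-c jT/M^2}$ for all $j \ge 1$.

(c) Under Assumption \ref{assum_traj}, $s$ is bounded below, so $1 + \beta(j T_1) \le c M((j+1) T_1)^2$.
Both sufficiency statements follow from Theorem \ref{theo_rate} and the monotonicity of $M$.
If $\int_0^\infty M^{-2} < \infty$, then $M \to \infty$.
Taking $\omega = M$ and $t_0$ large in \eqref{eq_slow} gives $\|\Phi(t,t_0)\| \ge 1/2$ for all $t \ge t_0$, so the observer is not convergent.

If $M$ is merely unbounded, we build a trajectory in stages indexed by large integers $j$.
At stage $j$, the state waits at $\gamma(0)$ until a time $t_j$ with $M(t_j) \ge j$, and then follows the motion of part (b) with $\omega \equiv j$.
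We have
\begin{align}\label{eq_concat}
\|\Phi(t,0)\| \ge \|\Phi(t,t_j)\| / \|\Phi(t_j,0)^{-1}\| .
\end{align}
Hence the stage can be ended at $\gamma(0)$, at a time $t \ge t_j + 1$ with $\|\Phi(t,0)\| \ge e^{-2ct/j^2}$.
Along the resulting trajectory, the observer is not exponentially convergent.
\end{proof}

\begin{thm}\label{theo_state}
Let $F$ be invertible and $k_1, k_2 > 0$.
The observer is exponentially convergent along every trajectory satisfying Assumption \ref{assum_vel} if and only if
\begin{align*}
s_G = \inf \{ \|hx\| : h \in G_0, \ x \in \g, \ \|x\| = 1 \} > 0 .
\end{align*}
\end{thm}

\begin{proof}
If $s_G > 0$, then $s(t) \ge \sigma_{\min}(F g(0)) s_G$, and Theorem \ref{theo_rate}(c) applies.
Otherwise, there are points $h_j \in G_0$ at which $s$ takes positive values $s_j \to 0$.
Suppose the state rests at $h_j$, and let $B^* B x = s_j^2 x$ with $x \ne 0$.
For large $j$, the equation $\nu^2 + k_1 \nu + k_2 s_j^2 = 0$ has a real root $\nu_j < 0$ with $\nu_j \to 0$.
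Then $E_b = e^{\nu_j t} x$, $E_A = \nu_j e^{\nu_j t} Bx / (k_2 s_j^2)$ solves \eqref{sys_err}.
Let the state travel from each $h_j$ to the next with $\|\xi\| \le 1$, reaching $h_j$ at a time $t_j$.
By \eqref{eq_concat}, it can rest there until a time $t \ge t_j + 1$ with $\|\Phi(t,0)\| \ge e^{2 \nu_j t}$.
This excludes exponential convergence.
\end{proof}

\section{Examples}\label{sec_ex}
The following examples are worked out analytically.
In the planar ones, $e_1, e_2$ is the standard basis, $r_1 = (\cos t, \sin t)^T$, $r_2 = (-\sin t, \cos t)^T$, and $\Theta(t)$ is the rotation matrix with rows $r_1^T, r_2^T$.

\emph{Rigid body.}
Let $G = \mathrm{SE}(3)$ and let $F$ be invertible, as in the simulations of \cite{ShanbC2024}.
For $x \in \mathfrak{se}(3)$, the product $gx$ does not depend on the position, and $\|gx\| = \|x\|$.
The error system is thus that of the purely rotational motion with the same angular velocity $\Omega$, and $s \ge \sigma_{\min}(F)$.
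As in \cite{ShanbC2022}, position and linear velocity need no bounds.
By Theorem \ref{theo_rate}, the observer converges exponentially whenever the time averages of $\|\Omega\|^2$ over $[0,t]$ stay bounded as $t \to \infty$, and it converges whenever $\|\Omega(t)\| = O(\sqrt t)$.
The group contains circles, so by Theorem \ref{theo_vel}(c) the exponent $1/2$ cannot be increased, whatever the gains.

\emph{Unbounded state and velocity.}
Let $G = \mathrm{GL}(2,\R)$, $F = I$ and $g(t) = \diag(e^{2t}, e^t) \Theta(e^t)$.
The state, its condition number and the velocity all grow exponentially, so neither \cite{Chang2021} nor \cite{ShanbC2024} applies.
Since $s = e^t$ and $\|\xi\| \le \sqrt5 + \sqrt2 e^t$, the function $\beta$ is bounded.
By Theorem \ref{theo_rate}(c), the observer is uniformly exponentially stable.

\emph{Persistent excitation is not sufficient.}
Let $G = \mathrm{SL}(2,\R)$, $F = I$ and $g(t) = \diag(e^t, e^{-t}) \Theta(t)$.
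The velocity $\xi = (r_1 - r_2)(r_1 + r_2)^T$ is smooth and periodic.
Since $\|gx\| \ge \|r_1^T x\|$, condition \eqref{eq_pe} holds with $T = 2\pi$ and $\mu = \pi$.
Now take
\begin{align*}
\tilde E_A = - \frac{2}{k_2} e^{-t} e_1 r_1^T, \qquad \tilde E_b = r_2 r_1^T .
\end{align*}
Then $\dot{\tilde E}_b = I - 2 r_1 r_1^T = k_2 \pi_\g(g^T \tilde E_A)$ and $g \tilde E_b = e^{-t} e_2 r_1^T$, so the residual in \eqref{sys_err} is $O(e^{-t})$.
By \eqref{eq_res}, the solution which equals $\tilde E$ at a large time $t_0$ has $\|E_b(t)\| \ge 1/2$ for all $t \ge t_0$.
The observer therefore fails to converge for every choice of gains, and \eqref{eq_cond} fails by Theorem \ref{theo_iff}(a).

\emph{Assumption \ref{assum_uc} cannot be omitted.}
Let $G = \mathrm{GL}(2,\R)$, $F = e_2^T$ and $\psi = t + t^2/2$.
The row vector $A = (\sin \psi, \dot \psi)$ is produced by $g(0) = I$ and $\xi = A^T \dot A / \|A\|^2$, for which $\|\xi\| \le \sqrt2$.
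The system \eqref{sys_err} splits into two identical systems, one for each column.
Put $q = \sqrt{k_2}$.
Let $(x_1, x_2)$ be a column of $E_b$, let $u$ be the corresponding entry of $q E_A$, and let $\zeta = (u + \mathrm{i} x_2) e^{-\mathrm{i} q \psi}$.
This change of variables preserves the norm, and gives
\begin{align*}
\dot \zeta = - (k_1 u + q x_1 \sin \psi) e^{-\mathrm{i} q \psi}, \qquad \dot x_1 = q u \sin \psi, \qquad u = \mathrm{Re}(\zeta e^{\mathrm{i} q \psi}) .
\end{align*}
The coefficients are constants plus finite combinations of terms $e^{\mathrm{i} \alpha \psi}$ with $\alpha \ne 0$, whose integrals over subintervals of $[t,\infty)$ are $O(1/t)$.
Fix $T$.
By integration by parts and Gronwall's inequality, the transition matrix over $[t, t+T]$ tends to that of the constant part as $t \to \infty$.
For $q = 1$, the constant part is $\dot \zeta = (- k_1 \zeta + \mathrm{i} x_1)/2$, $\dot x_1 = - \mathrm{Im}(\zeta)/2$, which is Hurwitz.
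For $q \ne 1$, it contains the equation $\dot x_1 = 0$.
Hence the observer is uniformly exponentially stable exactly when $k_2 = 1$.
For general $F$ and merely bounded velocities, no necessary and sufficient condition can therefore be independent of the gains.

\section{Conclusion}\label{sec_conc}
The observer \eqref{sys_est} with an invertible measurement matrix converges globally and exponentially under the single condition \eqref{eq_intro}.
For any measurement matrix, and under Assumptions \ref{assum_ms} and \ref{assum_uc}, its uniform exponential stability is equivalent to \eqref{eq_cond}.
Each of Assumptions \ref{assum_vel} and \ref{assum_traj} can be deleted from the theorem of \cite{ShanbC2024}, the other being kept, on an explicitly described class of groups and on no other group.
The authors in \cite{ShanbC2024} ask for observers which need no velocity bound.
Theorem \ref{theo_vel} shows that, under their remaining hypotheses, their own observer has this property exactly when the group is not balanced.
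Our negative results concern \eqref{sys_est} only and do not exclude other designs.
The effect of measurement noise along unbounded trajectories remains to be studied.

\end{document}
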